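\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{{\mathbb S}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Eigenvalue backward errors and the structured distance to singularity of matrix pencils: Estimates independent of the size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest eigenvalue backward error $\eta$ of a pencil $L(s)=A+sE$ is a lower bound for its distance to singularity. We prove converses whose constants do not depend on the size of $L$. They hold for complex perturbations measured in the spectral norm, and for unstructured, Hermitian, skew-Hermitian, $*$-even, $*$-odd, $*$-palindromic and T-palindromic pencils. First, if structured perturbations within given norm bounds can make each $\lambda\in\C$ separately an eigenvalue of geometric multiplicity $k$, then one structured perturbation, larger by only $O(\|L\|/\sqrt k)$, makes $L$ singular. This yields an exact formula for the limit of the structured distance to singularity of $k$ copies of any pencil in these classes. Second, every such pencil of norm one lies within $C\eta^{1/200}$ of a singular pencil with the same structure, where $C$ is an absolute constant.
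\end{abstract}

\noindent\textbf{Keywords.} structured matrix pencils, distance to singularity, eigenvalue backward errors, structured pseudospectra

\section{Introduction}

A pencil $L(s)=A+sE$ with $A,E\in\C^{n,n}$ is \emph{singular} if $\det L(\lambda)=0$ for every $\lambda\in\C$, and \emph{regular} otherwise. Put $\|L\|=\sqrt{\|A\|^2+\|E\|^2}$, where matrices carry the spectral norm. If $L$ belongs to a class $\St$ of structured pencils, its \emph{structured distance to singularity} is
\[
\delta^\St(L)=\min\{\|\Delta\|:\ \Delta\in\St,\ L-\Delta\text{ is singular}\}.
\]
It measures how far the associated differential-algebraic equation is from being ill-posed. The unstructured problem was studied by Byers, He and Mehrmann \cite{BHM}. Optimization methods that provide upper bounds, with and without structure, were developed in \cite{DNN,GG,GLM}; see also the survey \cite{NP}. For dissipative Hamiltonian pencils the problem reduces to finding a common null vector \cite{MMW}, but for the symmetry classes considered here it does not.

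Prajapati and Sharma \cite{PS} bounded $\delta^\St(L)$ from above by the structured distance to a common null space, which they determined. They bounded it from below by
\begin{equation}\label{eq:eta}
\eta^\St(L)=\sup_{\lambda\in\C}\ \min\{\|\Delta\|:\ \Delta\in\St,\ \det(L-\Delta)(\lambda)=0\},
\end{equation}
which can be evaluated with the backward error formulas of \cite{BKMS14,BKMS15}. Their experiments with small matrices suggest that \eqref{eq:eta} is a useful estimate and that structure can make a pencil more robustly regular.

The difficulty in justifying this is an exchange of quantifiers. In \eqref{eq:eta} each $\lambda$ has its own perturbation, whereas singularity requires one perturbation that works for all $\lambda$. This paper shows how to assemble the separate perturbations into one, at a cost that is independent of $n$.

The closest precedents that we know come from operator theory. Herrero \cite{Her} studied the smallest compact perturbations that fill holes in the spectrum of a single Hilbert space operator. Bercovici, Foias and Tannenbaum \cite{BFT} showed that the standard bound for the structured singular value becomes exact on passing to infinitely many copies of the data. Lin's theorem on almost normal matrices, in its quantitative form \cite{KS}, is the model for a distance estimate that is independent of the size. We are not aware of results of these kinds for the distance to singularity of matrix pencils, even without structure.

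\subsection{Contribution and outline of the paper}

Section~\ref{sec:prel} introduces the seven classes $\St$ that we treat. It also defines a radius $\rho_k^\St(L)$, the smallest size of norm bounds on $\Delta_A$ and $\Delta_E$ that allow every $\lambda$ to be made an eigenvalue of geometric multiplicity $k$. The radius $\rho^\St=\rho_1^\St$ lies between $\eta^\St$ and $\sqrt2\,\eta^\St$. In Section~\ref{sec:glue} we prove that
\[
\rho_1^\St(L)\le\delta^\St(L)\le\rho_k^\St(L)+204\,\|L\|/\sqrt k,\qquad 1\le k\le n.
\]

In Section~\ref{sec:exact} we deduce the exact formula
\[
\lim_{k\to\infty}\delta^\St(I_k\otimes L)=\rho^\St(L)
\]
for all classes except the T-palindromic one, where the limit is the \emph{unstructured} radius. Here the perturbations may couple the $k$ copies. For $*$-palindromic pencils the limit is precisely the bound \eqref{eq:eta}. We also treat banded block circulant pencils, again with the exception of the T-palindromic class.

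Section~\ref{sec:holder} makes no assumption on multiplicities. With $\eta$ denoting the unstructured version of \eqref{eq:eta}, we prove that
\[
\eta(L)\le\delta^\St(L)\le C\,\eta(L)^{1/200}\qquad\text{if }L\in\St,\ \|L\|=1,
\]
where $C$ is absolute. Section~\ref{sec:vs} compares the structured and unstructured distances. We do not claim that the exponent $1/200$ or the rate $k^{-1/2}$ is optimal.

\section{Notation and preliminaries}\label{sec:prel}

The letter $C$ denotes absolute constants, which may change from line to line. The coefficients of any pencil $L$ are written $L_0,L_1$, and $L[z]=z_0L_0+z_1L_1$ for $z\in\C^2$. Thus $\|L[z]\|\le\|L\|\le\sqrt2\max_{\|y\|=1}\|L[y]\|$ for unit vectors $z$.

A point $\lambda=p_1/p_0$ of the Riemann sphere is represented by a unit vector $p\in\C^2$. Put $p^\perp=(-\bar p_1,\bar p_0)$, $\alpha_p(z)=p^*z$ and $\beta_p(z)=(p^\perp)^*z$. Then
\begin{equation}\label{eq:expand}
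L[z]=\alpha_p(z)L[p]+\beta_p(z)L[p^\perp].
\end{equation}
Distances on the sphere refer to the chordal metric $\chi(z,p)=|\beta_p(z)|$. A disc of radius $t\le1$ has measure $t^2$ for the normalized area $\mu$. By \eqref{eq:expand}, the function $\smin(L[z])$ is Lipschitz on the sphere with constant $\max_{\|y\|=1}\|L[y]\|$.

Throughout, $\St$ is either the class of all square complex pencils, or one of six classes defined by
\[
L_i^\star=\epsilon_iL_{i'},\qquad i=0,1.
\]
For Hermitian, skew-Hermitian, $*$-even and $*$-odd pencils we have $\star=*$, $i'=i$, and $(\epsilon_0,\epsilon_1)=(1,1),(-1,-1),(1,-1),(-1,1)$, respectively. For $\star$-palindromic pencils we have $\star\in\{*,T\}$, $i'=1-i$ and $\epsilon_i=1$. In the unstructured case we put $i'=i$, omit the superscript $\St$, and ignore all conditions involving $\star$. In particular,
\[
\eta(L)=\max_{\|z\|=1}\smin(L[z]).
\]
A structured pencil satisfies $L[z]^\star=L[z^\sharp]$, where $(z^\sharp)_{i'}=\epsilon_iz_i^\star$. On the sphere, $z\mapsto z^\sharp$ is a reflection in a great circle if $\star=*$, and a half-turn if $\star=T$.

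\begin{definition}
Let $L\in\St$ be $n\times n$ and let $1\le k\le n$. A pair $(a_0,a_1)$ of nonnegative numbers is a \emph{$k$-cover} for $L$ if for every $\lambda\in\C$ there is $\Delta\in\St$ such that
\[
\|\Delta_0\|\le a_0,\qquad\|\Delta_1\|\le a_1,\qquad\dim\ker(L-\Delta)(\lambda)\ge k.
\]
The minimum of $\sqrt{a_0^2+a_1^2}$ over all $k$-covers is denoted by $\rho_k^\St(L)$, and $\rho^\St=\rho^\St_1$.
\end{definition}

A $1$-cover is a pair of weights for which the structured pseudospectrum is the whole plane. By compactness, it suffices to check a dense set of $\lambda$. Palindromic perturbations have $\|\Delta_0\|=\|\Delta_1\|$, so for these classes we consider only covers with $a_0=a_1$, and $\rho^\St=\eta^\St$. In general, the definitions give
\begin{equation}\label{eq:trivial}
\eta\le\eta^\St\le\rho^\St\le\min\{\delta^\St,\sqrt2\,\eta^\St\},\qquad \rho_k^\St(L)\le\|L\|,\qquad\delta^\St(L)\le\|L\|.
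\end{equation}

We need a block version of the structured mapping results used in \cite{PS}.

\begin{lemma}\label{lem:map}
Let $Q\in\C^{n,r}$ have orthonormal columns, and let $U$ be an $n\times r$ pencil with $Q^\star U\in\St$. Then there is $\Delta\in\St$ with $\Delta Q=U$ and $\|\Delta_i\|\le\max\{\|U_i\|,\|U_{i'}\|\}$.
\end{lemma}
\begin{proof}
Without structure, take $\Delta=UQ^*$. Otherwise consider the equations $D_iQ=U_i$ and $Q^\star D_i=\epsilon_iU_{i'}^\star$. In suitable orthonormal bases they prescribe the first block column and the first block row of $D_i$. They agree on the common block because $Q^\star U\in\St$. By Parrott's theorem \cite{Par}, the remaining block can be chosen so that $\|D_i\|$ is the larger of the norms of this column and this row. Take $\Delta_i=(D_i+\epsilon_iD_{i'}^\star)/2$.
\end{proof}

\begin{lemma}\label{lem:neutral}
Let $L$ be structured, let $\chi(p,q^\sharp)>0$, and let $x,y$ be unit vectors with $\|L[p]x\|\le t$ and $\|L[q]y\|\le t$. Then $|y^\star L[z]x|\le2t/\chi(p,q^\sharp)$ for all unit vectors $z$.
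\end{lemma}
\begin{proof}
The linear form $z\mapsto y^\star L[z]x$ has modulus at most $t$ at $p$. The same holds at $q^\sharp$, since $y^\star L[q^\sharp]=(L[q]y)^\star$. By Cramer's rule, the coordinates of $z$ in the basis $p,q^\sharp$ have modulus at most $1/\chi(p,q^\sharp)$.
\end{proof}

The next lemma is a case of the sparsification theorem of Batson, Spielman and Srivastava.

\begin{lemma}[\cite{BSS}]\label{lem:bss}
If finitely many vectors $v_j\in\R^D$ satisfy $\sum v_jv_j^T=I$, then there are weights $s_j\ge0$, at most $4D$ of them nonzero, with $I\preceq\sum s_jv_jv_j^T\preceq9I$.
\end{lemma}

Finally, we use the maximal volume principle, cf.\ \cite{GT}. The \emph{volume} of a finite family of vectors is the square root of its Gram determinant, and is $1$ for the empty family. It has the following elementary properties.
\begin{itemize}
\item[(V1)] Adding a vector multiplies the volume by the distance of that vector from the span.
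\item[(V2)] If $v=\sum y_iv_i+e$ with $e$ orthogonal to all $v_i$, then replacing $v_i$ by $v$ multiplies the volume by at least $|y_i|$.
\item[(V3)] If $v_i$ has distance at least $\theta_i$ from the span of the other vectors, then $|y_i|\le\|\sum_jy_jv_j\|/\theta_i$.
\end{itemize}

\section{An upper bound for the structured distance to singularity}\label{sec:glue}

We construct a polynomial null vector of degree $d$ by attaching each local eigenvector to a polynomial that peaks at its eigenvalue. These polynomials are the spin coherent states \cite{Per}. For $d\ge1$ define vectors in $\C^{d+1}$ by
\[
e(z)=\Big(\tbinom dj^{1/2}z_0^{d-j}z_1^j\Big)_{j=0}^d,\qquad e_p=e(p),\qquad f_p=\frac1{\sqrt d}\,\frac{\partial}{\partial t}e(p+tp^\perp)\Big|_{t=0}.
\]
By the binomial theorem,
\begin{equation}\label{eq:coh}
e_p^*e(z)=\alpha_p(z)^d,\qquad f_p^*e(z)=\sqrt d\,\alpha_p(z)^{d-1}\beta_p(z).
\end{equation}

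\begin{lemma}\label{lem:frame}
Outside any given set of $\mu$-measure zero there are at most $16(d+1)$ points $p$, with weights $\omega_p>0$, such that
\[
\sum\omega_pe_pe_p^*\succeq I\qquad\text{and}\qquad\sum\omega_pf_pf_p^*\preceq9I.
\]
\end{lemma}
\begin{proof}
The relation $e(gz)=\pi(g)e(z)$ defines the irreducible unitary representation $\pi$ of $SU(2)$ on $\C^{d+1}$. The vectors $e_p$ and $f_p$ form the orbits of the first two coordinate vectors. By Schur's lemma, $e_pe_p^*$ and $f_pf_p^*$ both have mean $I/(d+1)$.

Regard $v=\zeta(e_p,\pm f_p)$, with $\zeta\in\{1,\mathrm i\}$, as a vector in $\R^{4(d+1)}$. The mean of $vv^T$ over $p$, $\zeta$ and the sign is then a positive multiple of the identity. In finite dimensions, a mean is a finite convex combination of values taken outside any given null set. Lemma~\ref{lem:bss} therefore gives at most $16(d+1)$ such vectors $v$, and weights $s_v$, with
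\[
\|y\|^2\le\sum s_v(\operatorname{Re}y^*v)^2\le9\|y\|^2\qquad(y\in\C^{2d+2}).
\]
Averaging the inequalities for $y$ and $\mathrm iy$ gives $I\preceq\frac12\sum s_vvv^*\preceq9I$. The two diagonal blocks yield the assertion.
\end{proof}

\begin{theorem}\label{thm:glue}
Let $L\in\St$ be $n\times n$ and let $1\le k\le n$. Then
\[
\rho_1^\St(L)\le\delta^\St(L)\le\rho_k^\St(L)+\frac{204\,\|L\|}{\sqrt k}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:trivial}, only the upper bound for $k\ge384$ needs proof. Put $d=\lfloor k/192\rfloor-1$, so that $d\ge1$ and $d\ge k/576$. Let $(a_0,a_1)$ be an optimal $k$-cover. Take points $p$ as in Lemma~\ref{lem:frame}, avoiding $\infty$ and the fixed points of $\sharp$. For each $p$ choose $\Delta^p\in\St$ with $\|\Delta_i^p\|\le a_i$ and $\dim\ker(L-\Delta^p)[p]\ge k$.

With a unit vector $x_p$ in this kernel we associate the four vectors
\[
x_p,\qquad\Delta_0^px_p,\qquad\Delta_1^px_p,\qquad w_p=(L-\Delta^p)[p^\perp]x_p.
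\]
We choose the $x_p$ one after another so that, whenever $p\ne q$,
\begin{itemize}
\item[(a)] each of the four vectors of $p$ is orthogonal to the corresponding vector of $q$;
\item[(b)] $x_q^\star$ annihilates all four vectors of $p$.
\end{itemize}
Each earlier point imposes at most $12$ homogeneous linear equations on the new vector. The total is less than $192(d+1)\le k$, so the choice is possible. Note that $\|w_p\|\le2\|L\|$. Moreover $x_p^\star w_p=0$, by Lemma~\ref{lem:neutral} applied to $L-\Delta^p$ with $t=0$.

Define an $n\times(d+1)$ matrix and an $n\times(d+1)$ pencil by
\[
X=\sum_p\sqrt{\omega_p}\,x_pe_p^*,\qquad
U[z]=\sum_p\sqrt{\omega_p}\,\Delta^p[z]x_pe_p^*+\frac1{\sqrt d}\sum_p\sqrt{\omega_p}\,\alpha_p(z)w_pf_p^*.
\]
By \eqref{eq:expand} we have $L[z]x_p=\Delta^p[z]x_p+\beta_p(z)w_p$. Together with \eqref{eq:coh} this gives
\begin{equation}\label{eq:null}
L[z]Xe(z)=\sum_p\sqrt{\omega_p}\,\alpha_p(z)^d\big(\Delta^p[z]x_p+\beta_p(z)w_p\big)=U[z]e(z).
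\end{equation}
It remains to find a small $\Delta\in\St$ with $\Delta X=U$.

By (a), $G=X^*X=\sum\omega_pe_pe_p^*\succeq I$. Write $U=U'+U''$ according to the two sums in its definition. Again by (a),
\[
U_i'^*U_i'=\sum\omega_p\|\Delta_i^px_p\|^2e_pe_p^*\preceq a_i^2G,\qquad
U_i''^*U_i''\preceq\frac{4\|L\|^2}d\sum\omega_pf_pf_p^*\preceq\frac{36\|L\|^2}dG.
\]
Hence $\|U_iG^{-1/2}\|\le a_i+6\|L\|/\sqrt d$. By (b) and $x_p^\star w_p=0$,
\[
X^\star U=\sum\omega_p(x_pe_p^*)^\star\Delta^p(x_pe_p^*)\in\St,
\]
because $\St$ is closed under $\star$-congruence and real linear combinations. Thus Lemma~\ref{lem:map} applies to $Q=XG^{-1/2}$ and $UG^{-1/2}$. It gives $\Delta\in\St$ with $\Delta X=U$ and
\[
\|\Delta\|\le\rho_k^\St(L)+6\sqrt2\,\|L\|/\sqrt d\le\rho_k^\St(L)+204\,\|L\|/\sqrt k.
\]
By \eqref{eq:null}, $(L-\Delta)[z]Xe(z)=0$ for all $z$. Since $X$ is injective, $L-\Delta$ is singular.
\end{proof}

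\section{Exact formulas for many copies of a pencil}\label{sec:exact}

Using the same perturbation in each copy shows that $\rho_k^\St(I_k\otimes L)\le\rho^\St(L)$. Theorem~\ref{thm:glue} therefore gives
\begin{equation}\label{eq:copies}
\rho^\St(I_k\otimes L)\le\delta^\St(I_k\otimes L)\le\rho^\St(L)+204\,\|L\|/\sqrt k.
\end{equation}
We now close the gap between the two sides for each structure.

\subsection{Unstructured pencils}

If $\|\Delta_i\|\le a_i$, then $\Delta(\lambda)$ ranges over all matrices of norm at most $a_0+|\lambda|a_1$. So $(a_0,a_1)$ is a $k$-cover if and only if, for every $\lambda$, the $k$th smallest singular value of $L(\lambda)$ is at most $a_0+|\lambda|a_1$. In particular $\rho(I_k\otimes L)=\rho(L)$, and \eqref{eq:copies} gives the following result.

\begin{theorem}\label{thm:unstr}
For every square pencil $L$ and every $k\ge1$ we have $0\le\delta(I_k\otimes L)-\rho(L)\le204\,\|L\|/\sqrt k$, where
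\[
\rho(L)=\min\Big\{\sqrt{a_0^2+a_1^2}:\ a_0,a_1\ge0,\ \ \smin(L(\lambda))\le a_0+|\lambda|a_1\text{ for all }\lambda\in\C\Big\}.
\]
\end{theorem}

The limit is thus the value of a convex problem in two real variables.

\subsection{Hermitian, $*$-palindromic and related structures}

\begin{lemma}\label{lem:star}
Let $L\in\St$, where $\star=*$. A pair $(a_0,a_1)$, with $a_0=a_1$ in the palindromic case, is a $1$-cover if and only if the following holds. For every $\lambda\ne\lambda^\sharp$ there is a unit vector $x$ such that the numbers $h_i=x^*L_ix$ satisfy $|h_i|\le a_i$ and
\begin{equation}\label{eq:star}
\|L(\lambda)x\|^2\le|h_0+\lambda h_1|^2+\Big(\sqrt{a_0^2-|h_0|^2}+|\lambda|\sqrt{a_1^2-|h_1|^2}\Big)^2.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $(L-\Delta)(\lambda)x=0$ with $\Delta\in\St$ and $\|\Delta_i\|\le a_i$. Lemma~\ref{lem:neutral} gives $x^*\Delta_ix=h_i$. Hence $\Delta_ix=h_ix+u_i$, where
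\[
u_i\perp x,\qquad\|u_i\|^2\le a_i^2-|h_i|^2,\qquad u_0+\lambda u_1=L(\lambda)x-(h_0+\lambda h_1)x.
\]
The last vector is the component of $L(\lambda)x$ orthogonal to $x$. So such $u_i$ exist exactly when $|h_i|\le a_i$ and \eqref{eq:star} holds. Conversely, given such $u_i$, Lemma~\ref{lem:map} with $Q=x$ and $U_i=h_ix+u_i$ provides $\Delta$. Finally, the points $\lambda\ne\lambda^\sharp$ are dense.
\end{proof}

\begin{theorem}\label{thm:star}
Let $\St$ be the class of Hermitian, skew-Hermitian, $*$-even, $*$-odd or $*$-palindromic pencils, and let $L\in\St$. For every $k\ge1$ we have $\rho^\St(I_k\otimes L)=\rho^\St(L)$ and
\[
0\le\delta^\St(I_k\otimes L)-\rho^\St(L)\le204\,\|L\|/\sqrt k.
\]
In the $*$-palindromic case the limit $\rho^\St(L)$ equals the bound $\eta^\St(L)$ in \eqref{eq:eta}.
\end{theorem}
\begin{proof}
By \eqref{eq:copies}, it suffices to show that a $1$-cover for $I_k\otimes L$ is a $1$-cover for $L$; the converse is clear. Fix $\lambda\ne\lambda^\sharp$. Let $(x_1,\dots,x_k)$ be a unit vector as in Lemma~\ref{lem:star} for $I_k\otimes L$, with values $h_0,h_1$. Then $\sum x_jx_j^*$ belongs to the compact convex set
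\[
\mathcal Z=\{Z\succeq0:\ \operatorname{tr}Z=1,\ \operatorname{tr}ZL_0=h_0,\ \operatorname{tr}ZL_1=h_1\}.
\]
Because of the structure, these constraints amount to three real linear equations.

We use the usual rank reduction argument \cite{Pat}. If $Z\in\mathcal Z$ has rank at least two, then the Hermitian matrices supported on its range form a real space of dimension at least four. Thus $Z$ can be moved in two opposite directions within $\mathcal Z$, and it is not an extreme point. Consequently $\operatorname{tr}ZL(\lambda)^*L(\lambda)$ attains its minimum on $\mathcal Z$ at a matrix $xx^*$. This unit vector $x\in\C^n$ has the same values $h_i$, and $\|L(\lambda)x\|^2\le\sum\|L(\lambda)x_j\|^2$. It therefore satisfies \eqref{eq:star}.
\end{proof}

\begin{remark}
In Theorems~\ref{thm:unstr} and~\ref{thm:star}, it follows that $\rho^\St$ is the largest lower bound for $\delta^\St$ that takes the same value on $L$ and on all $I_k\otimes L$. No lower bound with this property can exceed \eqref{eq:eta} by more than a factor $\sqrt2$.
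\end{remark}

\subsection{T-palindromic structure}

\begin{theorem}\label{thm:T}
Let $\St$ be the T-palindromic class, let $L\in\St$, and let $k\ge2$. Then
\[
0\le\delta^\St(I_k\otimes L)-\rho(L)\le\frac{204\,\|L\|}{\sqrt{\lfloor k/2\rfloor}},\qquad\text{and}\qquad\rho(L)=\sqrt2\,\sup_{\lambda\in\C}\frac{\smin(L(\lambda))}{1+|\lambda|}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from $\delta^\St\ge\delta$ and Theorem~\ref{thm:unstr}. Since $L(\lambda)^T=\lambda L(1/\lambda)$, the convex set of unstructured $1$-covers is symmetric under $a_0\leftrightarrow a_1$. Its point of least norm therefore has the form $(a,a)$, which gives the formula for $\rho(L)$.

For each $\lambda$ there is a unit vector $x$ with $L(\lambda)x=u_0+\lambda u_1$ and $\|u_i\|\le a$. Put $g=(1,\mathrm i)^T/\sqrt2$, $Q=g\otimes x$ and $U_i=g\otimes u_i$. Then $Q^TU=0$, because $g^Tg=0$. By Lemma~\ref{lem:map}, $(a,a)$ is a structured $1$-cover for $I_2\otimes L$. It is hence a structured $\lfloor k/2\rfloor$-cover for $I_k\otimes L$, and Theorem~\ref{thm:glue} applies.
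\end{proof}

\subsection{Block circulant pencils}

The copies need not be uncoupled. The next result covers rings of identical subsystems with couplings of fixed range.

\begin{corollary}
Let $\St$ be any of our classes other than the T-palindromic one. Let $F^{(j)}$, $|j|\le b$, be pencils such that $F_t=\sum e^{\mathrm ijt}F^{(j)}\in\St$ for all real $t$. Put $L^{(k)}=\sum Z_k^j\otimes F^{(j)}$, where $Z_k$ is the cyclic shift of order $k$. Then
\[
0\le\delta^\St(L^{(k)})-\rho^\St(L^{(k)})=O(k^{-1/3}),
\]
with a constant that depends only on the $F^{(j)}$.
\end{corollary}
\begin{proof}
The pencil $L^{(k)}$ is unitarily similar to $\bigoplus_{l=1}^kF_{2\pi l/k}$. Put $h=\lfloor k^{2/3}\rfloor$ and divide the summands into consecutive runs of length between $h$ and $2h$. Replace each summand by the first one of its run. The resulting pencil $L'$ differs from the direct sum by $O(h/k)$.

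Let $L''$ contain one summand from each run. Then $I_h\otimes L''$ is a direct summand of $L'$, and $L'$ is a direct summand of $I_{2h}\otimes L''$. Therefore
\[
\rho_h^\St(L')\le\rho^\St(L'')=\rho^\St(I_{2h}\otimes L'')\le\rho^\St(L').
\]
Theorem~\ref{thm:glue} gives $\delta^\St(L')\le\rho^\St(L')+O(h^{-1/2})$. Both $\delta^\St$ and $\rho^\St$ are $1$-Lipschitz on $\St$, and the assertion follows.
\end{proof}

\section{A converse to the lower bound without multiplicities}\label{sec:holder}

Theorem~\ref{thm:glue} needs many approximate null vectors at each point. We now show that one suffices for a H\"older estimate. The plan is to reduce to a pencil whose size depends only on the desired accuracy, and then to use the following lemma.

\begin{lemma}\label{lem:small}
Let $T$ be an $M\times M$ pencil with $\|T[z]\|\le1$ and $\smin(T[z])\le t$ for all unit vectors $z$. Then $\delta(T)\le CM^{7/4}t^{2/5}$.
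\end{lemma}
\begin{proof}
We may assume that $T$ is regular and that $\gamma=M^{5/4}t^{2/5}\le1$. Let $b,c$ be independent uniformly distributed unit vectors in $\C^M$, and put
\[
g(z)=c^*T[z]^{-1}b,\qquad\xi(z)=T[z]^{-1}b/g(z).
\]
Almost surely $g\not\equiv0$, and at each eigenvalue of $T$ the functions $g$ and $T^{-1}$ have poles of the same order. The poles of the rational function $\xi$ are then the zeros $p_i$ of $g$, of which there are fewer than $M$. At a simple zero define $\kappa_i\ne0$ by $1/g(p_i+\zeta p_i^\perp)=\kappa_i/\zeta+O(1)$.

\emph{Choice of $b$ and $c$.} We use an argument of Kac--Rice type. For a fixed unit vector $u$ we have $\Pr(|c^*u|<\tau)\le M\tau^2$, and likewise for $b$. Hence $\Ex|c^*u|^{-1}\le C\sqrt M$ and $\Ex|c^*u|^{-8/5}\le CM$. Fix a unit vector $z$ that is not an eigenvalue. For a suitable singular vector $u$,
\[
\|c^*T[z]^{-1}\|\ge\max\{1,|c^*u|/t\}\ge(|c^*u|/t)^{4/5}.
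\]
Conditioning on $c$ gives $\Pr(|g(z)|<\tau)\le C\tau^2M^2t^{8/5}$, and so $\Ex|g(z)|^{-1}\le CMt^{4/5}$. Conditioning on $b$ gives $\Ex\|\xi(z)\|\le C\sqrt M$.

As $\tau\to0$, the quantity $\tau^{-2}\mu\{|g|<\tau\}$ tends to $\sum|\kappa_i|^2$ if all zeros are simple, and to $\infty$ otherwise. By Fatou's lemma, the zeros are almost surely simple and $\Ex\sum|\kappa_i|^2\le CM^2t^{8/5}$. Put $\theta_i=|\kappa_i|^{1/2}$. By the inequalities of Markov and H\"older, we can fix $b,c$ so that
\begin{equation}\label{eq:good}
\Theta:=\sum\theta_i\le M^{3/4}\Big(\sum|\kappa_i|^2\Big)^{1/4}\le C\gamma,\qquad\int\frac{d\mu}{|g|}\le C\gamma,\qquad\int\|\xi\|\,d\mu\le C\sqrt M.
\end{equation}

\emph{Partial fractions.} The function $\phi_i=\alpha_{p_i}/\beta_{p_i}$ has a single simple pole, at $p_i$. It has mean zero, and $\int|\phi_i|\,d\mu\le C$. Thus $\xi=\xi_0+\sum\phi_iv_i$ with constant vectors $\xi_0,v_i$, and $\|\xi_0\|\le C\sqrt M$. From $c^*\xi=1$ and $T[z]\xi=b/g$ we obtain
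\[
c^*\xi_0=1,\qquad c^*v_i=0,\qquad T[p_i]v_i=\kappa_ib.
\]
Put $w_i=T[p_i^\perp]v_i$. By \eqref{eq:expand},
\begin{equation}\label{eq:pf}
T[z]v_i=\alpha_{p_i}(z)\kappa_ib+\beta_{p_i}(z)w_i,\qquad T[z]\xi_0+\sum\alpha_{p_i}(z)w_i=\ell(z)b,
\end{equation}
where $\ell=1/g-\sum\kappa_i\alpha_{p_i}\phi_i$. The second identity shows that $\ell$ is a linear form. By \eqref{eq:good}, $|\ell(z)|\le C\int|\ell|\,d\mu\le C\gamma$ for unit $z$.

\emph{Choice of subspaces.} Let $I$ be an index set that maximizes the volume of $(v_i/\theta_i)_{i\in I}$. Let $V$ and $W$ be the spans of the $v_i$ and of the $w_i$, respectively, for $i\in I$. Then $\dim W\le|I|=\dim V$. By (V1), each of these $v_i$ has distance at least $\theta_i$ from the span of the others. So (V3) and \eqref{eq:pf} give
\begin{equation}\label{eq:inv}
\dist(T[z]v,W)\le\Theta\|v\|\qquad(v\in V,\ \|z\|=1).
\end{equation}
For $j\notin I$, (V1) and (V2) give $v_j=\sum_{i\in I}y_iv_i+e$ with $|y_i|\le\theta_j/\theta_i$ and $\|e\|\le\theta_j$. Applying $T[p_j^\perp]$ yields $\dist(w_j,W)\le\theta_j(1+\Theta)$. Hence $\dist(T[z]\xi_0,W)\le C\gamma$ by \eqref{eq:pf}.

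Let $\hat\xi$ be the component of $\xi_0$ orthogonal to $V$. Then $\|\hat\xi\|\ge c^*\hat\xi=1$, and \eqref{eq:inv} gives $\dist(T[z]\hat\xi,W)\le C\sqrt M\gamma$. Put $V'=V\oplus\C\hat\xi$, and let $P_{V'},P_W$ be the orthogonal projectors. The pencil $\Delta=(I-P_W)TP_{V'}$ has norm at most $C\sqrt M\gamma$. Since $T-\Delta$ maps $V'$ into the space $W$ of smaller dimension, it is singular.
\end{proof}

\begin{theorem}\label{thm:holder}
There is an absolute constant $C$ such that every nonzero $L\in\St$, of any size, satisfies
\[
\eta(L)\le\delta^\St(L)\le C\,\|L\|\left(\frac{\eta(L)}{\|L\|}\right)^{1/200}.
\]
\end{theorem}
\begin{proof}
Let $\|L\|=1$ and $\eta=\eta(L)>0$. Put
\[
r=\eta^{1/200},\qquad\theta=r^{63},\qquad m=\lceil6\log_2(1/\theta)\rceil.
\]
We must show that $\delta^\St(L)\le Cr$. Since $\delta^\St(L)\le1$, we may assume that $r$ is below any fixed absolute constant.

Take a maximal $r$-separated set of \emph{centres} on the sphere. It has $N\le4/r^2$ elements. Partition the sphere into $N$ \emph{cells}, each lying within distance $r$ of its centre, and put $K=Nm+1$.

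We also need a finite set $\Lambda$ such that every point of the sphere is within $C\theta$ of $\Lambda$, and
\begin{equation}\label{eq:sep}
\chi(p,q^\sharp)\ge\theta\qquad\text{for all }p,q\in\Lambda.
\end{equation}
Let $\Lambda$ be maximal among the $R\theta$-separated sets satisfying \eqref{eq:sep}, where $R$ is a large absolute constant. Suppose that some point is farther than $2R\theta$ from $\Lambda$. Then each $p$ in the disc of radius $R\theta$ about that point has $\chi(p,p^\sharp)<\theta$ or lies within $\theta$ of $\Lambda^\sharp$. The first condition holds on a part of the disc of measure $O(R\theta^2)$. The second holds on a part of measure $O(\theta^2)$, because $\Lambda^\sharp$ is $R\theta$-separated. For large $R$ these parts cannot cover the disc, whose measure is $R^2\theta^2$.

\medskip\noindent\textbf{Step 1: a triangular pencil of bounded size.}
For $p\in\Lambda$ choose a unit vector $x_p$ with $\|L[p]x_p\|\le\eta$. Among the subsets of $\Lambda$ with at most $Km$ points in each cell, let $P$ maximize the volume of $(x_p/\theta)_{p\in P}$. Then
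\[
1\le M:=|P|\le NKm\le Cr^{-4}m^2.
\]
Call a cell \emph{full} if it contains $Km$ points of $P$. Call it \emph{remote} if its centre is farther than $10r$ from the centre of every full cell. Order $P$ in groups $P_1,\dots,P_K,P_{K+1}$. Each of the first $K$ groups consists of $m$ points from every full cell, listed cell by cell. The last group contains the remaining points.

Let $X=[x_p]_{p\in P}$. By (V1) and (V3), $\smin(X)\ge\theta/\sqrt M$. By (V1), if $q\in\Lambda$ lies in a cell that is not full, then $x_q$ is within $\theta$ of the range of $X$. By raising singular values, choose a matrix $W$ within $\theta^3$ of $[L[p^\perp]x_p]_{p\in P}$ such that $\smin(W)\ge\theta^3$. Take thin QR factorizations $X=QR_X$ and $W=Q'R_W$, and define the upper triangular $M\times M$ pencil
\begin{equation}\label{eq:T}
T[z]=R_W\operatorname{diag}(\beta_p(z))_{p\in P}\,R_X^{-1}.
\end{equation}
For unit $z$, \eqref{eq:expand} gives
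\begin{equation}\label{eq:LT}
\|L[z]Q-Q'T[z]\|\le(\sqrt M\eta+\theta^3)\sqrt M/\theta\le\theta.
\end{equation}
In particular $\|T[z]\|\le2$, so the diagonal entries of $T[z]$ are $t_p\beta_p(z)$ with $|t_p|\le2$. A point of a remote cell is within $C\theta$ of some $q\in\Lambda$ whose cell is not full. Applying \eqref{eq:LT} to the vector $Q^*x_q$ yields
\begin{equation}\label{eq:remote}
\smin(T[z])\le C\theta\qquad\text{on all remote cells}.
\end{equation}

In Steps 2 and 3 we construct a pencil $\widetilde T$ with
\begin{equation}\label{eq:goal}
\|\widetilde T-T\|\le Cr,\qquad\eta(\widetilde T)\le C(m\theta)^{1/3}.
\end{equation}
If no cell is full, then all cells are remote and $\widetilde T=T$ will do. So assume that some cell is full.

\medskip\noindent\textbf{Step 2: a diagonal block that is not needed on the remote cells.}
For $1\le u\le K$, let $B_u$ be the diagonal block of $T$ that belongs to $P_u$. We claim that some index $j\le K$ satisfies
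\begin{equation}\label{eq:spare}
\|B_j[z]^{-1}\|\le4m\,Y_j(z),\qquad\text{where }Y_j(z)=\max\Big\{1,\max_{u\ne j}\|B_u[z]^{-1}\|\Big\},
\end{equation}
for all $z$ in the remote cells.

Otherwise \eqref{eq:spare} fails for each $j$ at some point $z_j$ of a remote cell. Since $K=Nm+1$, there is a set $\mathcal J$ of $m+1$ indices whose points lie in the same cell, with centre $c$ say. Choose representatives so that $\nu_jz_j=c+\zeta_jc^\perp$, with $|\zeta_j|\le2r$ and $1\le\nu_j\le2$. For $u\in\mathcal J$ put
\[
\psi_u(\zeta)=y_u^*\,B_u[c+\zeta c^\perp]^{-1}\,y_u',
\]
where the unit vectors $y_u,y_u'$ are chosen so that $\nu_u|\psi_u(\zeta_u)|=\|B_u[z_u]^{-1}\|$.

If $|\zeta|\le4r$ and $p\in P_u$, then $|\beta_p(c+\zeta c^\perp)|\ge5r$, because the cell is remote. The factors in \eqref{eq:T} are triangular, so $B_u^{-1}$ is the product of the corresponding diagonal blocks of their inverses. Thus $\psi_u$ is holomorphic on $|\zeta|\le4r$ and bounded there by $\sqrt M\theta^{-3}/(5r)\le\theta^{-4}$. Its Taylor polynomial $\tilde\psi_u$ of degree at most $m-1$ therefore approximates it on $|\zeta|\le2r$ with error at most $2^{1-m}\theta^{-4}\le1/2$.

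Consider the matrix $[\nu_j\tilde\psi_u(\zeta_j)]_{j,u\in\mathcal J}$. In row $j$ the diagonal entry has modulus at least $4mY_j(z_j)-1$, and each of the other $m$ entries has modulus at most $2Y_j(z_j)$. The matrix is strictly diagonally dominant, hence invertible. But $m+1$ polynomials of degree at most $m-1$ are linearly dependent. This contradiction proves the claim.

Fix $j$ as in \eqref{eq:spare}, and view $T$ as block triangular with diagonal blocks $T_-,B_j,T_+$, omitting an empty block. For $z$ in a remote cell put $Y=\max\{1,\|T_-[z]^{-1}\|,\|T_+[z]^{-1}\|\}$, with $Y=\infty$ if one of these blocks is singular. Then $Y_j(z)\le Y$. Block back substitution and \eqref{eq:spare} give $\|T[z]^{-1}\|\le CmY^3$. By \eqref{eq:remote}, $Y\ge(Cm\theta)^{-1/3}>1$, and so
\begin{equation}\label{eq:protected}
\min\{\smin(T_-[z]),\smin(T_+[z])\}\le C(m\theta)^{1/3}\qquad\text{on all remote cells}.
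\end{equation}

\medskip\noindent\textbf{Step 3: using this block on the other cells.}
Consider a full cell with centre $c$, and let $H$ be the $m\times m$ diagonal block of $B_j$ that belongs to it. Define $\widetilde H[z]$ by adding $\alpha_c(z)\zeta_i$ to the $(i,i+1)$ entry of $H[z]$, for $1\le i<m$. Here the $\zeta_i$ are independent and uniformly distributed in the disc $|\zeta|\le\tau=208r$.

Let $\chi(z,c)\le12r$. Then $|\alpha_c(z)|\ge1/2$ and $|\det\widetilde H[z]|\le(26r)^m$. Let $D$ be the minor of $\widetilde H[z]$ obtained by deleting the first column and the last row. It is affine in each $\zeta_i$, and the coefficient of $\zeta_1\cdots\zeta_{m-1}$ is $\alpha_c(z)^{m-1}$. Using $\Ex|a\zeta+b|^{-1}\le2/(\tau|a|)$ for one variable at a time, we get $\Ex|D|^{-1}\le(4/\tau)^{m-1}$. By Cramer's rule,
\[
\Ex\,\smin(\widetilde H[z])\le(26r)^m(4/\tau)^{m-1}\le2^{-m}\le\theta^6.
\]
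Fix the $\zeta_i$ so that the integral of $\smin(\widetilde H[z])$ over $\chi(z,c)\le12r$ is at most $\theta^6$. The integrand is $3$-Lipschitz. If it exceeded $\theta$ at a point within $11r$ of $c$, the integral would be at least $\theta^3/72$. Hence $\smin(\widetilde H[z])\le\theta$ whenever $\chi(z,c)\le11r$.

Make this change for every full cell, and call the result $\widetilde T$. The changes lie in disjoint diagonal blocks, so $\|\widetilde T[z]-T[z]\|\le\tau$ for unit $z$. The blocks $T_\pm$ are unchanged. The smallest singular value of a block triangular matrix is at most that of each diagonal block. Every point of the sphere lies in a remote cell or within $11r$ of the centre of a full cell. Together with \eqref{eq:protected}, this proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 4: the structured perturbation.}
Lemma~\ref{lem:small}, applied to $\widetilde T/3$, gives
\[
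\delta(\widetilde T)\le CM^{7/4}(m\theta)^{2/15}\le Cm^4r^{-7+42/5}\le r.
\]
So there is a singular $M\times M$ pencil $\widehat T$ with $\|\widehat T-T\|\le Cr$. By \eqref{eq:LT}, $\|LQ-Q'\widehat T\|\le Cr$.

Let $\Pi$ be the orthogonal projector onto $\ker Q^\star$, or $\Pi=I$ in the unstructured case. By \eqref{eq:sep} and Lemma~\ref{lem:neutral}, the entries of $X^\star L[z]X$ have modulus at most $2\eta/\theta$ for unit $z$. In the structured case we thus have
\[
\|(I-\Pi)L[z]Q\|=\|Q^\star L[z]Q\|\le2M^2\eta/\theta^3\le Cm^4r^3\le r.
\]
Therefore $U=LQ-\Pi Q'\widehat T$ satisfies $\|U\|\le Cr$ and $Q^\star U=Q^\star LQ\in\St$. Lemma~\ref{lem:map} gives $\Delta\in\St$ with $\|\Delta\|\le Cr$ and $(L-\Delta)Q=\Pi Q'\widehat T$. Since $\widehat T$ is singular, so is $L-\Delta$.
\end{proof}

\begin{remark}
The proof uses only finitely many approximate right null vectors. Its unstructured case therefore applies unchanged to bounded operators $A,E$ on a Hilbert space. It shows that $A+sE$ is a norm limit of pencils with a nonzero polynomial right null vector if no $L[z]$, $z\ne0$, is bounded below. The converse is clear. These two notions of singularity are studied in \cite{MMW2}, where they are shown to be different.
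\end{remark}

\section{Unstructured vs.\ structured distances}\label{sec:vs}

Since $\eta\le\delta\le\delta^\St$, Theorem~\ref{thm:holder} limits the protection that structure can give, uniformly in the size.

\begin{corollary}
If $L\in\St$ and $\|L\|=1$, then $\delta(L)\le\delta^\St(L)\le C\,\delta(L)^{1/200}$. Along any bounded sequence of pencils in $\St$, of arbitrary sizes, if one of $\eta$, $\eta^\St$, $\delta$, $\delta^\St$ tends to zero, then all four do.
\end{corollary}

By Theorems~\ref{thm:unstr} and~\ref{thm:T}, T-palindromic structure gives no protection in the limit of many copies. Hermitian structure can give protection in this limit even when it gives none for a single copy.

\begin{example}
Let $L(s)=\operatorname{diag}(1,s)$. A singular $2\times2$ pencil has a constant left or right null vector. Since $A^2+E^2=I$, this gives $\delta(L)\ge1$. The perturbation $\Delta(s)=A$ then shows that $\delta(L)=\delta^{\rm Herm}(L)=1$.

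We have $\smin(L(\lambda))=\min\{1,|\lambda|\}$. The unstructured $1$-covers are therefore given by $a_0+a_1\ge1$, and $\rho(L)=1/\sqrt2$. For a Hermitian $1$-cover, let $\lambda\to-1$ through nonreal values in \eqref{eq:star}, and pass to a limit point of the vectors $x$. Since $h_0+h_1=1$, we obtain
\[
1\le(h_0-h_1)^2+2(a_0^2+a_1^2-h_0^2-h_1^2)=2(a_0^2+a_1^2)-1.
\]
Hence $\rho^{\rm Herm}(L)=1$. Theorems~\ref{thm:unstr} and~\ref{thm:star} and the bound $\delta^{\rm Herm}(I_k\otimes L)\le\delta^{\rm Herm}(L)$ give
\[
\delta^{\rm Herm}(I_k\otimes L)=1\quad\text{for all }k,\qquad\lim_{k\to\infty}\delta(I_k\otimes L)=\frac1{\sqrt2}.
\]
\end{example}

\section{Conclusion}

For complex pencils in the spectral norm, without structure and in six symmetry classes, eigenvalue backward errors control the distance to singularity independently of the size. For a single pencil they do so up to a fixed power. For many copies of a pencil, pseudospectra determine the limiting distance exactly, and in the $*$-palindromic case the limit is the lower bound of \cite{PS}. We have not determined the best exponent in Theorem~\ref{thm:holder} or the best rate in Theorem~\ref{thm:glue}. Real perturbations and prescribed zero blocks are not treated here.

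\small
\begin{thebibliography}{99}
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012).
\bibitem{BFT} H. Bercovici, C. Foias and A. Tannenbaum, \emph{The structured singular value for linear input/output operators}, SIAM J. Control Optim., 34 (1996).
\bibitem{BKMS14} S. Bora, M. Karow, C. Mehl and P. Sharma, \emph{Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures}, SIAM J. Matrix Anal. Appl., 35 (2014).
\bibitem{BKMS15} S. Bora, M. Karow, C. Mehl and P. Sharma, \emph{Structured eigenvalue backward errors of matrix pencils and polynomials with palindromic structures}, SIAM J. Matrix Anal. Appl., 36 (2015).
\bibitem{BHM} R. Byers, C. He and V. Mehrmann, \emph{Where is the nearest non-regular pencil?}, Linear Algebra Appl., 285 (1998).
\bibitem{DNN} F. Dopico, V. Noferini and L. Nyman, \emph{A Riemannian optimization method to compute the nearest singular pencil}, SIAM J. Matrix Anal. Appl., 45 (2024).
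\bibitem{GG} M. Gnazzo and N. Guglielmi, \emph{Approximating the closest structured singular matrix polynomial}, arXiv:2301.06335.
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math., 280 (2001).
\bibitem{GLM} N. Guglielmi, C. Lubich and V. Mehrmann, \emph{On the nearest singular matrix pencil}, SIAM J. Matrix Anal. Appl., 38 (2017).
\bibitem{Her} D. A. Herrero, \emph{Economical compact perturbations. II: Filling in the holes}, J. Operator Theory, 19 (1988), 25--42.
\bibitem{KS} I. Kachkovskiy and Y. Safarov, \emph{Distance to normal elements in $C^*$-algebras of real rank zero}, J. Amer. Math. Soc., 29 (2016).
\bibitem{MMW} C. Mehl, V. Mehrmann and M. Wojtylak, \emph{Distance problems for dissipative Hamiltonian systems and related matrix polynomials}, arXiv:2001.08902.
\bibitem{MMW2} C. Mehl, V. Mehrmann and M. Wojtylak, \emph{Spectral theory of infinite dimensional dissipative Hamiltonian systems}, arXiv:2405.11634.
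\bibitem{NP} V. Noferini and F. Poloni, \emph{Matrix nearness problems revisited}, arXiv:2610.40313.
\bibitem{Par} S. Parrott, \emph{On a quotient norm and the Sz.-Nagy--Foia\c s lifting theorem}, J. Funct. Anal., 30 (1978).
\bibitem{Pat} G. Pataki, \emph{On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res., 23 (1998).
\bibitem{Per} A. Perelomov, \emph{Generalized Coherent States and Their Applications}, Springer, 1986.
\bibitem{PS} A. Prajapati and P. Sharma, \emph{Estimation to structured distances to singularity for matrix pencils with symmetry structures: A linear algebra-based approach}, arXiv:2105.13656.
\end{thebibliography}
\end{document}
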